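\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\np}{n_{\mathrm{pat}}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Cycle}{\textnormal{\textsc{Cycle}}}
\newcommand{\Run}{\textnormal{\textsc{Run}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Accelerated Variance Reduction beyond Empirical Risk Minimization\\ with Two Samples per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
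\maketitle

\begin{abstract}
We minimize a regularized average of convex functions whose gradients are expectations under parameter-dependent Gibbs measures. The 2SVRG algorithm of Achab, Guilloux, Ga\"iffas and Bacry converges linearly in the number of phases on such problems, but its Markov chains grow geometrically in length, so its total cost is polynomial in the inverse accuracy. We prove an accelerated linear rate with chains of fixed length, without assuming bounded iterates. If an exact gradient costs $C$, the mixing time is $\tm\le C$ and the condition number is $\kappa$, the error is halved at cost $\tO(C+\sqrt{C\tm\kappa})$. With exact sampling, this is the optimal rate of ordinary finite sums. The main tool is an unbiased estimator of a gradient difference that uses two samples and no normalizing constant, and whose variance is bounded everywhere by a Bregman divergence.

For the Cox partial likelihood we also remove the mixing assumption. With $\np$ patients, $d$ features and an elastic-net penalty, the work is that of $\tO(1+(\kappa/d)^{1/3}+\sqrt{\kappa/\np})$ passes over the data, against $\tO(\sqrt\kappa)$ for accelerated gradient descent. No constant is exponential in the range of the risk scores.
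\end{abstract}

\noindent\textbf{Keywords.} Convex Optimization, Variance Reduction, Acceleration, Markov Chain Monte Carlo, Cox Model

\section{Introduction}

In the model of \citet{cox}, each of $\np$ patients has a feature vector $x_j\in\R^d$ and an observed time. Suppose that patients $1,\dots,n$ are observed to fail, and let $\cR_i$ be the set of patients whose time is at least that of patient $i$. The penalized estimator minimizes
\begin{equation}\label{eq:F}
F=f+h,\qquad f=\frac1n\sum_{i=1}^nf_i,
\end{equation}
where $h$ is a convex penalty and
\begin{equation}\label{eq:cox}
f_i(\theta)=\log\sum_{j\in\cR_i}\exp\big((x_j-x_i)^\top\theta\big).
\end{equation}
Cumulative sums give $\nabla f$ in time $O(\np d)$, and a single $\nabla f_i$ can take just as long. Sampling the index $i$ alone therefore saves nothing.

More generally, we study \eqref{eq:F} when $f_i$ is a log-partition function with respect to a measure $\nu_i$:
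\begin{equation}\label{eq:gibbs}
f_i(\theta)=\log\int e^{s_i(\theta,\xi)}\nu_i(d\xi),\qquad
\pi^i_\theta(d\xi)=e^{s_i(\theta,\xi)-f_i(\theta)}\nu_i(d\xi).
\end{equation}
With $G_i=\nabla_\theta s_i$, we have $\nabla f_i(\theta)=\E_{\xi\sim\pi^i_\theta}G_i(\theta,\xi)$. This covers the Cox model and conditional random fields. It reduces to empirical risk minimization (ERM) when each $\nu_i$ is a point mass.

\citet{achab} estimate this expectation by Markov chain Monte Carlo (MCMC) inside the Prox-SVRG method of \citet{xiao}. Assume strong convexity and bounded iterates, and let $N_k$ be the chain length in phase $k$. Their main result, Theorem~4.1, states that for some $\rho<1$ and $c>0$,
\begin{equation}\label{eq:old}
\E F(\tilde\theta^K)-F(\theta^*)\le\rho^K\Big(F(\theta^0)-F(\theta^*)+\sum_{k=1}^K\frac{c}{\rho^kN_k}\Big).
\end{equation}
This bound is at least $c/N_K$, and each phase needs a number of steps of the order of the condition number $\kappa$. Certifying accuracy $\eps$ thus takes at least of order $c\kappa/\eps$ transitions.

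We replace $1/\eps$ by $\log(1/\eps)$ and $\kappa$ by an accelerated dependence, and we drop the assumption of bounded iterates (Theorem~\ref{thm:1}). Theorem~\ref{thm:2} gives the accelerated rate without strong convexity. Both results, like \eqref{eq:old}, depend on how well the chains mix. For the Cox model, Theorem~\ref{thm:3} bounds the whole running time, sampling included, with no assumption of this kind.

\section{Comparison with previous work}

\paragraph{Monte Carlo gradients.}
\citet{atchade} analyze proximal gradient methods driven by MCMC, and \citet{fort} treat variance-reduced methods for nonconvex sums. As in \eqref{eq:old}, the simulation budgets are polynomial in $1/\eps$. For the Cox model, \citet{gladin} obtain a mean squared error $\tO(T^{-4/5})$ after $T$ stochastic steps. Their method avoids full passes, whereas ours uses them and aims at high accuracy.

\paragraph{Compositional methods.}
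Linear convergence at a bounded expected cost per step is known when \eqref{eq:cox} is viewed as the logarithm of an average. \citet{blanchet} obtain it with multilevel Monte Carlo; see also \citet{zhang} for a single composition. These rates are not accelerated. They involve uniform bounds on the derivatives of the inner and outer maps, which for \eqref{eq:cox} are exponential in the range of the scores $x_j^\top\theta$.

\paragraph{Accelerated finite sums.}
For ERM, Katyusha \citep{katyusha} uses $O((n+\sqrt{n\kappa})\log(1/\eps))$ component gradients. Our inner step and its analysis (Lemma~\ref{lem:step}) follow that work and the variants of \citet{mig} and \citet{varag}. Their linear rates require exact gradients $\nabla f_i$.

\paragraph{A single log-sum-exp.}
The closest techniques come from matrix games and from minimizing a maximum of losses. \citet{cjst} reduce variance by sampling from the difference of two explicitly stored distributions. Acceleration over balls of radius $r$ covers a distance $D$ in $\tO((D/r)^{2/3})$ rounds \citep{ball}; see \citet{kos} for recent bounds with this exponent for games. \citet{inside} combine it with variance reduction inside balls where the scores change by $O(1)$, and \citet{asi} use rejection sampling inside such balls. \citet{game} enlarge the balls by maintaining approximate scores at several scales, and leave the addition of variance reduction open. Our Cox sampler borrows rejection sampling and multiscale maintenance from these papers, and coordinate sampling from \citet{chw}. The terms with exponents $2/3$ and $1/3$ in Theorem~\ref{thm:3} are the counterparts of terms in \citet{inside} and \citet{game}, respectively.

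\paragraph{Our setting.}
We handle an average of many log-partition functions, and our variance bound holds at any distance from the reference point. The estimator averages over a swap of two samples, accepted by the rule of \citet{barker}. Such averaging is known in parallel tempering \citep{dupuis}. To our knowledge, its use for variance reduction in optimization, through Proposition~\ref{prop:exchange}, is new. The second ingredient is a nested form of Krasnoselskii--Mann averaging, which limits how often the Cox sampler must be updated.

\section{An accelerated doubly stochastic proximal gradient algorithm}

\subsection{XSVRG: a meta-algorithm}

Let $w$ be a reference point at which $\nabla f(w)$ is known. To estimate $\nabla f(\theta)$, pick $i$ uniformly, then draw $\xi\sim\pi^i_\theta$ and $\xi'\sim\pi^i_w$ independently. Put
\[
U(\xi)=s_i(\theta,\xi)-s_i(w,\xi),\qquad \chi=\tanh\frac{U(\xi)-U(\xi')}2 .
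\]
The \emph{exchange estimator} is
\begin{equation}\label{eq:est}
\hat g=\nabla f(w)+G_i(\theta,\xi)-G_i(w,\xi)+\chi\,\big(G_i(w,\xi)-G_i(w,\xi')\big).
\end{equation}
In the Cox model the samples are two patients $j,j'\in\cR_i$, and
\[
\hat g=\nabla f(w)+\tanh\Big(\tfrac12(\theta-w)^\top(x_j-x_{j'})\Big)(x_j-x_{j'}).
\]

Our method, exchange SVRG (XSVRG), consists of successive calls to Algorithm~\ref{alg:cycle}. Each call, or \emph{cycle}, is divided into \emph{phases} made of one exact gradient and at most $m$ stochastic steps. The other parameters are a smoothness constant $L$, an integer depth $H\ge1$ and a radius $r\in(0,\infty]$. We set
\[
b=2^{-1/H},\qquad r_\ell=2^{\ell-H}r\quad(1\le\ell\le H),\qquad \theta(z)=w+(z-w)/q,
\]
where $w$ and $q$ are fixed during a phase.

\begin{algorithm}[ht]
\caption{$\Cycle(\theta^{\rm in},A_0,A_1)$}\label{alg:cycle}
\begin{algorithmic}[1]
\STATE $w\gets\theta^{\rm in}$, $z\gets\theta^{\rm in}$, $A\gets A_0$, $Y\gets0$
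\WHILE{$A<A_1$}
\STATE Compute $\nabla f(w)$
\STATE $q\gets\max\{3+Y,\sqrt{6AL/m}\}$, $\gamma\gets2A/(qm)$, $t\gets0$, $y\gets0$
\STATE $z\gets\Run(H,z)$, and let $T$ be the final value of $t$
\STATE $w\gets\big(Aw+\frac\gamma2\sum_{t=1}^Tz_t^+\big)/(A+T\gamma/2)$, then $A\gets A+T\gamma/2$ and $Y\gets Y+y$
\ENDWHILE
\STATE \textbf{Return} whichever of $w$ and $\theta^{\rm in}$ has the smaller value of $F$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Run(\ell,c)$, a run of level $\ell$ started at $c$ (the counters $t$ and $y$ are global)}\label{alg:run}
\begin{algorithmic}[1]
\IF{$\ell=0$}
\STATE $t\gets t+1$, $z_t\gets c$, and form $\hat g$ by \eqref{eq:est} at $\theta=\theta(z_t)$
\STATE \textbf{Return} $z_t^+=\prox_{\gamma h}(z_t-\gamma\hat g)$
\ENDIF
\STATE $u\gets c$
\REPEAT
\STATE $u\gets\Run(\ell-1,u)$
\UNTIL{$\|u-c\|>qr_\ell$ or $t=m$ or $y\ge1$}
\STATE If $\|u-c\|>qr_\ell$, set $y\gets y+4^{\ell-H}$ (we say that the run \emph{exits})
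\STATE \textbf{Return} $c+b(u-c)$
\end{algorithmic}
\end{algorithm}

Theorems~\ref{thm:1} and~\ref{thm:2} use $H=1$ and $r=\infty$. Then $Y=0$, and a phase makes $m$ steps and keeps half of the resulting displacement of $z$. Finite radii are needed only for the Cox sampler.

\subsection{Choice of the sampler}

\subsubsection{Markov chains}\label{sec:mcmc}
In general, $\xi$ and $\xi'$ are the last states of two independent chains of length $N$ targeting $\pi^i_\theta$ and $\pi^i_w$. The same $N$ is used throughout.

\subsubsection{Rejection sampling for the Cox model}\label{sec:rej}
Let $X$ have rows $x_j^\top$, let $\|x_j\|\le R$, and take $r=2^{H-2}/R$, so that $r_\ell=2^{\ell-2}/R$. Once the patients are sorted by decreasing time, every risk set is a prefix. For a vector $\hat s\in\R^{\np}$, one table of cumulative sums of $e^{\hat s_j}$ therefore lets us draw $j$ from any $\cR_i$, with probability proportional to $e^{\hat s_j}$, by binary search. The table for $Xw$ gives $j'\sim\pi^i_w$.

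Each run of level $\ell\ge1$, started at $c$, holds an approximation $\hat s$ of $X\theta(c)$ and its table. A stochastic step at $\theta$ proposes $j\in\cR_i$ from the table of the current run of level one. It accepts with probability $\min\{1,\exp(x_j^\top\theta-\hat s_j-1)\}$, and repeats until acceptance. The vectors $\hat s$ are obtained as follows.
\begin{itemize}
\item The run of level $H$ computes $X\theta(c)$ exactly.
\item The first child of a run shares the vector and table of its parent.
\item Any other run of level $1\le\ell<H$ adds to its parent's vector a \emph{sketch} of $Xv$, where $v=(c-c')/q$ and $c'$ is the parent's starting point.
\end{itemize}
To form the $k$-th sketch of the execution, draw coordinates $a$ independently with probability $v_a^2/\|v\|^2$. Average the vectors $(x_{ja}\|v\|^2/v_a)_j$ within each of $\lceil8\log(20\np k^2)\rceil$ groups of $4^{\ell+1}H^2$ draws, and take the entrywise median of the averages. The sketch is zero if $v=0$. When $H=1$, no sketch is used.

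\section{Theoretical guarantees}

\paragraph{Definitions and notations.}
The norm is Euclidean, and $\prox_{\gamma h}(x)$ minimizes $\gamma h+\frac12\|\cdot-x\|^2$. We fix a minimizer $\theta^*$ of $F$ and write
\[
\bar F=F-F(\theta^*),\qquad \cB_f(w,\theta)=f(w)-f(\theta)-\nabla f(\theta)^\top(w-\theta).
\]
A \emph{pass} is an exact evaluation of $F$ and $\nabla f$ at one point. For a starting point $\theta^0$, we put $\theta^+=\prox_{h/L}(\theta^0-\nabla f(\theta^0)/L)$. The symbol $\tO$ hides powers of logarithms of the problem parameters and of $1/\eps$.

\paragraph{Assumptions.}
\begin{assump}\label{a:1}
The function $h$ is proper, closed and convex, the $f_i$ in \eqref{eq:gibbs} are finite, and $F$ has a minimizer. Each $s_i(\cdot,\xi)$ is convex with $L_0$-Lipschitz gradient, and $\|G_i(\theta,\xi)-G_i(\theta,\xi')\|\le\Delta$ for all $i,\theta,\xi,\xi'$. We set $L=L_0+\Delta^2>0$.
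\end{assump}
For the Cox model we take $L_0=0$ and $\Delta=2R$, so that $L=4R^2$.

\begin{assump}\label{a:2}
There is an integer $\tm\ge1$ such that, for all $i$ and $\theta\in\dom h$, the law of the chain after $N$ transitions is within total variation distance $2^{-\lfloor N/\tm\rfloor}$ of $\pi^i_\theta$.
\end{assump}
\citet{achab} verify their Monte Carlo assumption for independent Metropolis--Hastings with a proposal $Q$ satisfying $\pi^i_\theta\le MQ$. In that case the distance is at most $(1-1/M)^N$ \citep[Theorem~7.8]{robert}, so Assumption~\ref{a:2} holds with $\tm=\lceil M\rceil$.

\paragraph{Theorems.}
We begin with the strongly convex case.

\begin{theorem}\label{thm:1}
Let Assumptions~\ref{a:1} and~\ref{a:2} hold, let $F$ be $\mu$-strongly convex, and put $\kappa=L/\mu$. Take $H=1$, $r=\infty$, any integer $m\ge1$, and
\[
K=12+26\sqrt{\kappa/m},\qquad N=\tm\lceil\log_2(8mK)\rceil .
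\]
From $\tilde\theta^0\in\dom h$, define $\tilde\theta^k=\Cycle(\tilde\theta^{k-1},1/\mu,8/\mu)$. Then each cycle has at most $K$ phases, and
\[
\E\bar F(\tilde\theta^k)\le2^{-k}\bar F(\tilde\theta^0)\qquad\text{for all }k\ge0.
\]
The same holds with exact samples in place of the chains.
\end{theorem}

Charge one unit for a transition, an evaluation of $s_i$ or $G_i$, or a proximal step, and charge $C\ge\tm$ units for a pass. With $m=\lceil C/\tm\rceil$, the cost of accuracy $\eps\le\bar F(\tilde\theta^0)/2$ is
\begin{equation}\label{eq:cost}
O\Big(\big(C+\sqrt{C\tm\kappa}\big)\log(1+C+\kappa)\,\log\frac{\bar F(\tilde\theta^0)}\eps\Big).
\end{equation}
With exact samples of unit cost, it is $O((C+\sqrt{C\kappa})\log(\bar F(\tilde\theta^0)/\eps))$. This last bound is optimal for large $\kappa/C$, small $\eps$ and high dimension. Indeed, ERM is a special case with $C=n$, and in that regime every randomized method needs $\Omega(\sqrt{n\kappa}\log(1/\eps))$ component queries \citep{ws}.

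\begin{theorem}\label{thm:2}
Let Assumptions~\ref{a:1} and~\ref{a:2} hold, let $D\ge\|\theta^0-\theta^*\|$, and suppose that $\kappa=LD^2/\eps\ge2$. Take $H=1$, $r=\infty$, any integer $m\ge1$, and
\[
K=4\lceil\log_2\kappa\rceil+9\sqrt{\kappa/m},\qquad N=\tm\lceil\log_2(2mK\kappa)\rceil .
\]
Then $\tilde\theta=\Cycle(\theta^+,1/L,\kappa/L)$ takes at most $K$ phases and satisfies $\E\bar F(\tilde\theta)\le\eps$.
\end{theorem}

With $m=\lceil C/\tm\rceil$, the cost is $\tO(C+\sqrt{C\tm LD^2/\eps})$. Theorem~4.2 of \citet{achab} needs of order $1/\eps$ passes and at least of order $1/\eps^2$ transitions.

For the Cox model with a uniform proposal, the constant $M$ can be close to $\np$, and \eqref{eq:cost} then gains nothing over exact gradients. The next theorem does not use Assumption~\ref{a:2}. We count arithmetic operations, elementary functions and uniform random draws at unit cost. We suppose that $h$ and its proximal operator take time $O(d)$, as they do for the elastic net.

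\begin{theorem}\label{thm:3}
Consider the Cox objective with $\|x_j\|\le R$, a proper closed convex $h$, and a minimizer $\theta^*$ with $\|\theta^0-\theta^*\|\le D$. Put $L=4R^2$, let $0<\eps\le LD^2$, and make either of the following choices:
\begin{itemize}
\item $\kappa=LD^2/\eps$ and $S=0$;
\item if $F$ is $\mu$-strongly convex with $\mu\le L$, $\kappa=L/\mu$ and $S=\max\{0,\lceil\log_4(\mu D^2/\eps)\rceil\}$.
\end{itemize}
Use $m=\np$ and the sampler of Section~\ref{sec:rej}. Let $\tilde\theta^0=\Cycle(\theta^+,1/L,8\kappa/L)$, and let $\tilde\theta^k=\Cycle(\tilde\theta^{k-1},1/\mu,8/\mu)$ for $1\le k\le S$.
\begin{enumerate}
\item[(a)] If $H=1$, then $\E\bar F(\tilde\theta^S)\le\eps/16$. The expected number of inner products and other $O(d)$-time vector operations is
\[
O\Big(\np\big(1+(RD)^{2/3}\big)\log(2\kappa)+(S+1)\big(\np+\sqrt{\np\kappa}\big)\Big).
\]
\item[(b)] If $H=1+\lceil\log_4d\rceil$, then with probability at least $3/4$ we have $\bar F(\tilde\theta^S)\le\eps$ and the total running time is
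\[
\tO\Big(\np d\,\Big[1+\Big(\frac{R^2D^2}d\Big)^{1/3}\Big]+d\sqrt{\np\kappa}\Big).
\]
\end{enumerate}
\end{theorem}

All three theorems rest on the following proposition. It gives the exchange estimator the variance bound that the SVRG estimator has in ERM.

\begin{proposition}\label{prop:exchange}
Under Assumption~\ref{a:1}, for all $\theta,w\in\R^d$ we have $0\le\cB_f(w,\theta)\le\frac L2\|w-\theta\|^2$. With exact samples, the estimator \eqref{eq:est} satisfies
\[
\E\hat g=\nabla f(\theta),\qquad\E\|\hat g-\nabla f(\theta)\|^2\le2L\,\cB_f(w,\theta).
\]
\end{proposition}

\begin{remark}[Other expectations]\label{rem:general}
The proof of unbiasedness does not use $G_i=\nabla_\theta s_i$. Suppose only that $\nabla f_i(\theta)=\E_{\pi^i_\theta}G_i(\theta,\cdot)$ with $\pi^i_\theta\propto e^{s_i(\theta,\cdot)}\nu_i$. Let $G_i$ be $L_0$-Lipschitz in $\theta$ with oscillation at most $\Delta$ in $\xi$, and let $s_i(\cdot,\xi)-s_i(\cdot,\xi')$ be $\Delta'$-Lipschitz. Since $|\tanh x|\le|x|$, we get $\|\hat g-\nabla f(w)\|\le\bar L\|\theta-w\|$ with $\bar L=L_0+\Delta\Delta'/2$. In particular, $\nabla f$ is $\bar L$-Lipschitz. If $f$ is $\mu$-strongly convex, then $\|\theta-w\|^2\le2\cB_f(w,\theta)/\mu$, so the conclusions of Proposition~\ref{prop:exchange} hold with $L=\bar L^2/\mu$. Theorem~\ref{thm:1} then holds with this $L$, by the same proof.
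\end{remark}

\section{Comparison of costs}

We report no experiments and compare proved bounds instead. Consider the Cox objective with a $\mu$-strongly convex penalty satisfying $h\ge h(0)=0$, and take $\theta^0=0$. Since $F\ge0$ and $F(0)\le\log\np$, we may use $D^2=2\log(\np)/\mu$, which gives $R^2D^2=\tO(\kappa)$. The table shows the work in units of one pass, without logarithmic factors.

\begin{center}
\begin{tabular}{lll}
\hline
Method & Work & Further assumptions\\
\hline
2SVRG \citep{achab} & $1+c\kappa/(\np\eps)$ & mixing, bounded iterates\\
FISTA \citep{fista} & $\sqrt\kappa$ & none\\
Theorem~\ref{thm:1} & $1+\sqrt{\tm\kappa/\np}$ & mixing\\
Theorem~\ref{thm:3}(a) & $\kappa^{1/3}+\sqrt{\kappa/\np}$ & none\\
Theorem~\ref{thm:3}(b) & $1+(\kappa/d)^{1/3}+\sqrt{\kappa/\np}$ & none\\
\hline
\end{tabular}
\end{center}

On the same design matrix, Katyusha solves logistic regression with work $1+\sqrt{\kappa/\np}$. Theorem~\ref{thm:3}(b) matches this whenever $d\ge\min\{\np,\kappa\}$, which includes gene expression data with more features than patients. It also matches it for all $\np$ and $d$ when the entries of $X$ and the norm of $\theta^*$ are $O(1)$, since we can then take $R^2D^2=O(d)$.

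\section{Conclusion}

When gradients are Gibbs expectations, two samples per step suffice for the accelerated rates of ERM, and linear convergence does not require growing chains. For the Cox model, the samples can be produced without any mixing assumption.

Unlike the abstract Monte Carlo assumption of \citet{achab}, our setting requires unnormalized densities and values of $F$ at the passes. Both are available in their examples. We do not claim that the dependence on $\tm$ is optimal, or that the term $(R^2D^2/d)^{1/3}$ is necessary.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:exchange}}

Fix $i$ and omit it from $s_i$ and $G_i$. Let $p$ and $p'$ be the densities of $\pi^i_\theta$ and $\pi^i_w$. By Assumption~\ref{a:1}, $U$ and $G$ are bounded in $\xi$, locally uniformly in the parameters. This justifies the integrals below and differentiation under the integral in \eqref{eq:gibbs}.

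\emph{The Bregman divergence.} We have
\[
\KL(p\|p')=\E_pU+f_i(w)-f_i(\theta),\qquad
\E_p\cB_{s(\cdot,\xi)}(w,\theta)=-\E_pU-\nabla f_i(\theta)^\top(w-\theta).
\]
Adding these identities gives
\begin{equation}\label{eq:split}
\cB_{f_i}(w,\theta)=\E_p\cB_{s(\cdot,\xi)}(w,\theta)+\KL(p\|p')\ge0.
\end{equation}
With $v=w-\theta$, the smoothness of $s$ and Hoeffding's lemma give
\[
\cB_{f_i}(w,\theta)\le\frac{L_0}2\|v\|^2+\log\E_p\,e^{(G(\theta,\xi)-\nabla f_i(\theta))^\top v}\le\Big(\frac{L_0}2+\frac{\Delta^2}8\Big)\|v\|^2 .
\]
Averaging over $i$ proves the first claim.

\emph{The mean.} Let $P(\xi,\xi')=p(\xi)p'(\xi')$ and $P'(\xi,\xi')=P(\xi',\xi)$. The normalizing constants cancel in the ratio $P/P'=e^{U(\xi)-U(\xi')}$, so
\[
\chi=\frac{P-P'}{P+P'}.
\]
The function $\phi=G(w,\xi)-G(w,\xi')$ is antisymmetric in $(\xi,\xi')$, and $\chi\phi$ is symmetric. Hence
\[
\int\chi\phi P=\frac12\int\chi\phi\,(P+P')=\frac12\int\phi\,(P-P')=\int\phi P=\E_pG(w,\cdot)-\nabla f_i(w).
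\]
It follows that $\E[\hat g\mid i]=\nabla f(w)+\nabla f_i(\theta)-\nabla f_i(w)$, whose average over $i$ is $\nabla f(\theta)$.

\emph{The variance.} By symmetry of $\chi^2$ and the inequality $(\sqrt P+\sqrt{P'})^2\le2(P+P')$,
\[
\E_P\chi^2=\frac12\int\frac{(P-P')^2}{P+P'}\le\int\big(\sqrt P-\sqrt{P'}\big)^2=2-2\Big(\int\sqrt{pp'}\Big)^2 .
\]
Jensen's inequality gives $\int\sqrt{pp'}\ge e^{-\KL(p\|p')/2}$, and so $\E_P\chi^2\le2\KL(p\|p')$. Since $s(\cdot,\xi)$ is convex and $L_0$-smooth, we also have $\|G(\theta,\xi)-G(w,\xi)\|^2\le2L_0\cB_{s(\cdot,\xi)}(w,\theta)$. The Minkowski and Cauchy--Schwarz inequalities, with \eqref{eq:split}, yield
\[
\E\big[\|\hat g-\nabla f(w)\|^2\mid i\big]\le\Big(\sqrt{2L_0\E_p\cB_{s(\cdot,\xi)}(w,\theta)}+\sqrt{2\Delta^2\KL(p\|p')}\Big)^2\le2L\,\cB_{f_i}(w,\theta).
\]
Average over $i$ and use $\E\|\hat g-\E\hat g\|^2\le\E\|\hat g-\nabla f(w)\|^2$.\qed

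\subsection{Preliminaries to the proofs of the theorems}

In this subsection the samples are exact, conditionally on the past, and $\theta^{\rm in}\in\dom h$. All iterates then lie in $\dom h$, being convex combinations of $\theta^{\rm in}$ and proximal points. Since $\|\hat g-\nabla f(w)\|\le L_0\|\theta-w\|+\Delta$, the iterates of any fixed number of phases are bounded. Their values of $h$ are bounded as well, by convexity and \eqref{eq:prox} below. The expectations that follow are therefore well defined. Put
\[
V(z)=\tfrac12\|z-\theta^*\|^2,\qquad\Phi=A\bar F(w)+V(z).
\]

\begin{lemma}[One step]\label{lem:step}
Conditionally on everything that precedes step $t$ of a phase, the variable
\[
Z_t=\gamma\big[q\bar F(\theta(z_t^+))-(q-1)\bar F(w)\big]+V(z_t^+)-V(z_t)
\]
has nonpositive expectation.
\end{lemma}

\begin{proof}
Write $z=z_t$, $z^+=z_t^+$, $\theta=\theta(z)$ and $\eta=\hat g-\nabla f(\theta)$. Let $\lambda$ be the affine function tangent to $f$ at $\theta$. We have $q\theta(z^+)=(q-1)w+z^+$ and $\theta(z^+)-\theta=(z^+-z)/q$. Smoothness of $f$ and convexity of $h$ thus give
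\[
qF(\theta(z^+))\le(q-1)\big(\lambda(w)+h(w)\big)+\lambda(z^+)+h(z^+)+\frac L{2q}\|z^+-z\|^2 .
\]
Here $\lambda(w)=f(w)-\cB_f(w,\theta)$ and $\lambda(z^+)\le f(\theta^*)+\nabla f(\theta)^\top(z^+-\theta^*)$. Optimality of the proximal step gives
\begin{equation}\label{eq:prox}
\gamma\big[\hat g^\top(z^+-\theta^*)+h(z^+)-h(\theta^*)\big]\le V(z)-V(z^+)-\tfrac12\|z^+-z\|^2 .
\end{equation}
We combine these relations and use $\gamma L/q=2AL/(q^2m)\le1/3$:
\begin{align*}
Z_t&\le-\gamma(q-1)\cB_f(w,\theta)-\tfrac13\|z^+-z\|^2-\gamma\eta^\top(z^+-z)-\gamma\eta^\top(z-\theta^*)\\
&\le-\gamma(q-1)\cB_f(w,\theta)+\tfrac34\gamma^2\|\eta\|^2-\gamma\eta^\top(z-\theta^*).
\end{align*}
By Proposition~\ref{prop:exchange}, the last term has mean zero. The middle term has mean at most $\frac32\gamma^2L\cB_f(w,\theta)\le\frac12\gamma q\cB_f(w,\theta)$. Since $q/2\le q-1$, the lemma follows.
\end{proof}

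In the next two lemmas, the terms involving $r$ are read as zero when $r=\infty$.

\begin{lemma}[One phase]\label{lem:phase}
Let primes denote values at the end of a phase. Conditionally on the past at its start,
\[
\E\Big[\Phi'+\frac{r^2}{24H}(Y')^3\Big]\le\Phi+\frac{r^2}{24H}Y^3 .
\]
Moreover, every phase ends with $T=m$ or with $y\ge1$.
\end{lemma}

\begin{proof}
The last claim holds because an exit at level $H$ adds $1$ to $y$. A step begins only when $t<m$ and $y<1$, and after the last step exactly one run of each level $\ell\ge1$ closes. Hence $T\le m$, and at the end of the phase $y\le1+4/3<3$.

The update of $w$ can be written as
\[
A'w'=\Big(A-\frac{T\gamma(q-1)}2\Big)w+\frac{\gamma q}2\sum_{t=1}^T\theta(z_t^+).
\]
The coefficients sum to $A'$, and they are nonnegative because $m\gamma q/2=A$. By convexity,
\begin{equation}\label{eq:w}
A'\bar F(w')\le A\bar F(w)+\frac\gamma2\sum_{t=1}^T\big[q\bar F(\theta(z_t^+))-(q-1)\bar F(w)\big].
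\end{equation}

Consider a run of level $\ell\ge1$ that starts at $c$ and leaves its loop at $u$. It decreases $V$ by
\[
V(c)-V\big(c+b(u-c)\big)=b\big(V(c)-V(u)\big)+\frac{b(1-b)}2\|u-c\|^2,
\]
and $V(c)-V(u)$ is the sum of the decreases of its children. Let $\Gamma_\ell$ be the total decrease over the runs of level $\ell$ in the phase. Let $\Sigma_\ell$ be the sum of $\|u-c\|^2$ over those runs. Then $\Gamma_\ell=b\Gamma_{\ell-1}+\frac12b(1-b)\Sigma_\ell$. We have $b^H=1/2$, and $1-b\ge1/(2H)$ by concavity of $x\mapsto1-2^{-x}$. Unrolling the recursion gives
\begin{equation}\label{eq:z}
V(z)-V(z')=\Gamma_H\ge\frac12\sum_{t=1}^T\big(V(z_t)-V(z_t^+)\big)+\frac1{8H}\sum_{\ell=1}^H\Sigma_\ell .
\end{equation}
An exit at level $\ell$ contributes at least $q^2r^24^{\ell-H}$ to $\Sigma_\ell$, so $\sum_\ell\Sigma_\ell\ge q^2r^2y$. Also $Y'=Y+y\le q$, which implies $(Y')^3-Y^3\le3q^2y$. With \eqref{eq:w} and \eqref{eq:z}, this shows that on every trajectory
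\[
\Phi'-\Phi+\frac{r^2}{24H}\big((Y')^3-Y^3\big)\le\frac12\sum_{t=1}^m\mathbf 1_{\{t\le T\}}Z_t .
\]
The event $\{t\le T\}$ is determined before the samples of step $t$ are drawn. By Lemma~\ref{lem:step}, the right side has nonpositive expectation.
\end{proof}

\begin{lemma}[One cycle]\label{lem:cycle}
Let $0<A_0<A_1$, $J=\lceil\log_2(A_1/A_0)\rceil$ and $\Phi_0=A_0\bar F(\theta^{\rm in})+V(\theta^{\rm in})$. Algorithm~\ref{alg:cycle} terminates almost surely. Its output $\theta^{\rm out}$ and the final value $Y_\infty$ of $Y$ satisfy
\[
\E\bar F(\theta^{\rm out})\le\Phi_0/A_1,\qquad\E Y_\infty\le(24H\Phi_0/r^2)^{1/3}.
\]
The number of phases is at most $(J+1)Y_\infty+4J+9\sqrt{LA_1/m}$.
\end{lemma}

\begin{proof}
Let $\Phi_k$ and $Y_k$ be the values after $k$ phases, frozen upon termination, and let $Y_\infty=\lim_kY_k$. Lemma~\ref{lem:phase} gives $\E\Phi_k+\frac{r^2}{24H}\E Y_k^3\le\Phi_0$. For finite $r$, monotone convergence and Jensen's inequality give the bound on $\E Y_\infty$. For $r=\infty$ we have $Y_\infty=0$. In both cases $Y_\infty$ is almost surely finite.

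At most $Y_\infty$ phases end with $y\ge1$. Every other phase has $T=m$, and so multiplies $A$ by $1+1/q$. Each phase starts with $A\in[2^{-j}A_1,2^{1-j}A_1)$ for some $1\le j\le J$, and it then has
\[
q\le q_j:=3+Y_\infty+\sqrt{6\cdot2^{1-j}LA_1/m}.
\]
Since $(1+1/q_j)^{\lceil q_j\rceil}\ge2$, at most $q_j+1$ phases with $T=m$ start in the $j$-th interval. Summing over $j$, and using $\sum_{j\ge1}\sqrt{6\cdot2^{1-j}}<9$, proves the bound on the number of phases and hence termination. At termination $A_1\bar F(\theta^{\rm out})\le\Phi$, so Fatou's lemma gives the error bound.
\end{proof}

\begin{lemma}[Markov chains]\label{lem:chain}
Let $r=\infty$ and replace the exact samples by chains of length $N$ satisfying Assumption~\ref{a:2}. If $K\ge4J+9\sqrt{LA_1/m}$, then the cycle has at most $K$ phases and
\[
\E\bar F(\theta^{\rm out})\le\Phi_0/A_1+2mK\,2^{-\lfloor N/\tm\rfloor}\,\bar F(\theta^{\rm in}).
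\]
\end{lemma}

\begin{proof}
When $r=\infty$, the successive values of $A$ are deterministic and do not depend on the sampler. By Lemma~\ref{lem:cycle} there are at most $K$ phases, and hence at most $2mK$ samples. Couple the execution with an exact one, using the same indices $i$ and a maximal coupling of each sample for as long as the two executions agree. They differ with probability at most $2mK2^{-\lfloor N/\tm\rfloor}$. When they agree, they have the same error, which Lemma~\ref{lem:cycle} bounds in expectation. When they differ, the last line of Algorithm~\ref{alg:cycle} still ensures $\bar F(\theta^{\rm out})\le\bar F(\theta^{\rm in})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

Condition on $\tilde\theta^{k-1}$. Strong convexity gives $V\le\bar F/\mu$, so the $k$-th cycle has $\Phi_0\le2\bar F(\tilde\theta^{k-1})/\mu$. Here $J=3$ and $4J+9\sqrt{8\kappa/m}\le K$. By Lemma~\ref{lem:chain} and the choice of $N$,
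\[
\E\big[\bar F(\tilde\theta^k)\mid\tilde\theta^{k-1}\big]\le\tfrac14\bar F(\tilde\theta^{k-1})+\tfrac14\bar F(\tilde\theta^{k-1}).
\]
With exact samples, Lemma~\ref{lem:cycle} gives this inequality without the second term. Induction on $k$ concludes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:2}}

The standard inequality for a proximal gradient step of size $1/L$ \citep[Lemma~2.3]{fista} reads
\begin{equation}\label{eq:init}
\bar F(\theta^+)/L+V(\theta^+)\le V(\theta^0)\le D^2/2 .
\end{equation}
Thus $\Phi_0\le D^2/2$ and $\bar F(\theta^+)\le LD^2/2$. Lemma~\ref{lem:chain}, with $J=\lceil\log_2\kappa\rceil$, gives
\[
\E\bar F(\tilde\theta)\le\frac{LD^2}{2\kappa}+\frac1\kappa\cdot\frac{LD^2}2=\eps
\]
and the stated number of phases.\qed

\subsection{Proof of Theorem~\ref{thm:3}}

\emph{Step 1: the sketches.} A run calls a child only at a point within distance $qr_{\ell+1}$ of its own start, where $\ell+1$ is its level. A sketch at level $\ell$ therefore has $\|v\|\le r_{\ell+1}=2^{\ell-1}/R$. Given the past, $x_{ja}\|v\|^2/v_a$ has mean $x_j^\top v$ and second moment at most $R^2\|v\|^2\le4^{\ell-1}$. By Chebyshev's inequality, the average of $4^{\ell+1}H^2$ draws has error larger than $1/(2H)$ with probability at most $1/4$. By Hoeffding's inequality, the median of $g$ such averages has such an error with probability at most $e^{-g/8}$.

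Say that a sketch \emph{fails} if one of its entries has error larger than $1/(2H)$. By a union bound over the patients, the $k$-th sketch fails with conditional probability at most $1/(20k^2)$. For the analysis, define a \emph{repaired} execution in which each failed sketch is replaced by $Xv$ free of charge. It agrees with the real execution except with probability at most $\pi^2/120$, and it always agrees when $H=1$. Steps 2 to 4 concern the repaired execution.

\emph{Step 2: the samples are exact.} The vector $\hat s$ of a run of level one started at $c$ involves at most $H-1$ sketches. Hence $\|\hat s-X\theta(c)\|_\infty\le1/2$. Each step of that run has $\|\theta(z_t)-\theta(c)\|\le r_1=1/(2R)$, so $\|\hat s-X\theta(z_t)\|_\infty\le1$. The acceptance probability is therefore $\exp(x_j^\top\theta(z_t)-\hat s_j-1)\in[e^{-2},1]$. Given the past and $i$, the accepted patient has law $\pi^i_{\theta(z_t)}$, and the expected number of proposals is at most $e^2$. Lemma~\ref{lem:cycle} thus applies to every cycle.

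\emph{Step 3: error and number of phases.} Number the cycles $0,\dots,S$. By \eqref{eq:init}, cycle $0$ has $\Phi_0\le D^2/2$, so $\E\bar F(\tilde\theta^0)\le LD^2/(16\kappa)$. As in the proof of Theorem~\ref{thm:1}, cycle $k\ge1$ has $\Phi_0\le2\bar F(\tilde\theta^{k-1})/\mu$ and divides the expected error by at least four. For either choice of $\kappa$ and $S$, it follows that $\E\bar F(\tilde\theta^S)\le\eps/16$ and that cycle $k$ has $\E\Phi_0\le4^{-k}D^2/2$.

Let $Y_{\rm tot}$ be the sum of the final values of $Y$ over the cycles, and let $K_{\rm tot}$ be the total number of phases. Since $r^2=4^{H-2}/R^2$, Lemma~\ref{lem:cycle} and Jensen's inequality give
\[
\E Y_{\rm tot}\le\sum_{k\ge0}\Big(\frac{12HD^2}{4^kr^2}\Big)^{1/3}=O(\Lambda),\qquad\Lambda:=\Big(\frac{HR^2D^2}{4^H}\Big)^{1/3}.
\]
Cycle $0$ has $J=\lceil\log_2(8\kappa)\rceil$, the others have $J=3$, and all have $LA_1=8\kappa$. Therefore
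\begin{equation}\label{eq:K}
\E K_{\rm tot}=O\Big((1+\Lambda)\log(2\kappa)+(S+1)\big(1+\sqrt{\kappa/\np}\big)\Big).
\end{equation}
There are at most $\np K_{\rm tot}$ steps. Summing the conditional bound of Step~2 over the steps that occur, the total number $\Pi$ of proposals satisfies $\E\Pi\le e^2\np\E K_{\rm tot}$.

\emph{Step 4: the work.} The exact gradients, scores and values of $F$ take $O(\np)$ vector operations per phase. A proposal takes one inner product and one binary search. The rest of a step, including the runs that close after it, takes $O(H)$ vector operations and one binary search. For $H=1$ there are no sketches and $\Lambda\le(RD)^{2/3}$, so \eqref{eq:K} proves (a).

In (b) we have $d\le4^{H-1}<4d$, and hence $\Lambda=\tO((R^2D^2/d)^{1/3})$. A run of level $\ell$ that needs a sketch has a preceding sibling. That sibling finished with $t<m$ and $y<1$, since otherwise the parent would have stopped. It must therefore have exited, adding $4^{\ell-H}$ to $y$. Distinct sketches correspond to distinct siblings, so
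\[
\sum_{\text{sketches}}4^{\ell+1}H^2\le4^{H+1}H^2Y_{\rm tot}\le64\,dH^2Y_{\rm tot}.
\]
The $k$-th sketch and its table take time $O\big(d+4^{\ell+1}H^2(\np+\log d)\log(2\np k)\big)$, and there is at most one sketch per step. Put
\[
W=\np d\,(K_{\rm tot}+Y_{\rm tot})+d\,\Pi .
\]
There are at most $W$ sketches. The running time, including the initial sort, is thus at most $W$ times a fixed power of $\log(2W)$, up to a constant. By Step~3, $\E W$ obeys the bound stated in (b).

By Markov's inequality, each of the events $W>16\,\E W$ and $\bar F(\tilde\theta^S)>\eps$ has probability at most $1/16$ in the repaired execution. The real execution therefore satisfies both conclusions of (b) with probability at least $1-1/8-\pi^2/120>3/4$.\qed

\end{document}
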